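# Identifiability of Degenerate Mixture Models With Arbitrary Bi-Lipschitz Mixing

Claude

*Autonomous unpublished manuscript*

## Abstract

Unsupervised identifiability results for mixture priors usually assume Gaussian components and a piecewise affine mixing function. We show that degeneracy can replace both assumptions. Suppose the latent law on $\mathbb R^n$, $n\ge3$, contains $J$ components with arbitrary positive densities on random $k$-dimensional affine subspaces, and the mixing function is any bi-Lipschitz map. Consider any Lipschitz autoencoder that reconstructs the data and whose code is again a mixture on affine subspaces. We prove that it recovers the latent variables up to one global affine map, with error $O((\log J/J)^{1/(n-k)})$ uniformly on bounded sets. The learner needs no labels and need not know $J$, $k$ or $n$. The rate is optimal for every $1\le k<n$, even when the latent law is a known Gaussian mixture. With sparse components and a sparsity constraint, the affine map reduces to a permutation and scaling. We also identify exactly the latent variables of infinite mixtures under smooth mixing, and the law of Gaussian mixtures on as few as $n+1$ hyperplanes.

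## 1 INTRODUCTION

Causal representation learning (CRL) asks when dependent latent variables $Z$ can be recovered from observations $X=f(Z)$ (Schölkopf et al., 2021). If $f$ is an unrestricted nonlinear map and $Z$ has a smooth density, they cannot, because many nonlinear maps preserve the law of $Z$ (Hyvärinen and Pajunen, 1999). Most positive results therefore use auxiliary labels or interventions (Khemakhem et al., 2020; Ahuja et al., 2023).

Mixture priors allow identification from the observations alone. Kivva et al. (2022) proved this for Gaussian mixtures under piecewise affine mixing. Xu et al. (2026) treated potentially degenerate Gaussian mixture models (pdGMMs), whose components may lie on lower-dimensional subspaces, and used sparsity to disentangle the latent variables.

Their proofs depend on both parametric assumptions. Xu et al. leave open the case of non-Gaussian components and that of an overestimated latent dimension, and they note that Gaussianity of a learned code is hard to enforce. Piecewise affine maps do approximate general maps, but identifiability does not pass to the limit, as Manring and Huang (2026) point out.

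We show that when there are enough degenerate components, neither assumption is needed. Mass concentrated on a lower-dimensional set remains visible after nonlinear mixing. An encoder whose code is again a mixture on subspaces must straighten each of these sets. We prove that it can straighten all of them only by undoing the mixing function, up to an affine map and a small error. Our contributions are:

- We prove a quantitative form of the fundamental theorem of affine geometry for finitely many random subspaces (Thm. 3.1). This is the main technical step.
- We show that the components are identified exactly (Thm. 3.2). The latent variables are identified up to an affine transformation (Thm. 3.3) and, with sparsity, up to permutation and scaling (Thm. 3.6), with error of order $(\log J/J)^{1/(n-k)}$. The mixing function and the component densities are both nonparametric.
- We prove a matching lower bound, including the logarithm (Thm. 3.4), and give two settings with exact identifiability (Thms. 3.7 and 3.8).

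## 2 PROBLEM SETTING AND BACKGROUND

Throughout, $n\ge3$ and $1\le k\le n-1$. A *$k$-flat* is a $k$-dimensional affine subspace. The latent vector $Z\in\mathbb R^n$ has support $\mathcal Z$, and we observe $X=f(Z)\in\mathbb R^d$.

**Definition 2.1.** A *flat mixture* is a law $P=\sum_j\lambda_jP_j$ with $\lambda_j>0$, where each $P_j$ has a strictly positive density with respect to Lebesgue measure on a flat $F_j$. The *rank* of $P_j$ is $\dim F_j$. We merge components with the same support. Mixtures are finite unless stated otherwise.

Every pdGMM is a flat mixture. In general the densities need not even be continuous, so the latent variables may have nonlinear and non-Gaussian dependencies.

A map is *$L$-bi-Lipschitz* if it multiplies every distance by a factor in $[1/L,L]$.

**Assumption 2.2 (Mixing function and learner).** The mixing function $f:\mathcal Z\to\mathbb R^d$ is $L$-bi-Lipschitz. The encoder $g:\mathbb R^d\to\mathbb R^m$ and the decoder $\hat f:\mathbb R^m\to\mathbb R^d$ are $L$-Lipschitz, and

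$$\mathbb E\,|X-\hat f(g(X))|^2=0,\tag{1}$$

$$\text{the law of } g(X) \text{ is a flat mixture.}\tag{2}$$

The constant $L$ need not be close to $1$. Examples of such $f$ include networks with injective weight matrices and leaky-ReLU or smooth leaky-ReLU activations. Condition (2) does not prescribe the number, ranks or densities of the learned components. For every $m\ge n$ the conditions can be met by Lipschitz extensions of $f^{-1}$ and $f$.

We write $h=g\circ f$. Following Xu et al. (2026), we speak of identifiability up to an *affine transformation* (AT) when $h$ is affine and injective, and up to *permutation and scaling* (PS) when it only reorders and rescales coordinates. We measure the error by the uniform distance from $h$ to such a map on $\mathcal Z\cap B_R$, where $B_R$ is the ball of radius $R$ about the origin.

If all components have full rank, then (1) and (2) allow $h$ to be far from affine. Our information comes from the following assumption.

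**Assumption 2.3 (Random degenerate supports).** The supports $F_1,\dots,F_J$ of the rank-$k$ components are drawn independently from a law $\nu$ on $k$-flats. This law has a continuous, strictly positive density with respect to the measure invariant under rigid motions. Components of other ranks are unrestricted.

For example, this holds for components $N(\mu_j,W_jW_j^\top)$ when $\mu_j\in\mathbb R^n$ and $W_j\in\mathbb R^{n\times k}$ have independent standard Gaussian entries. Probabilities below refer only to the draw of the supports. We set

$$q=n-k,\qquad \delta_J=(\log J/J)^{1/q}.$$

## 3 IDENTIFIABILITY OF FLAT MIXTURES

We begin with a geometric result and then derive the identifiability statements. All proofs are in App. B.

### 3.1 Rigidity from finitely many flats

By the fundamental theorem of affine geometry, a bijection of $\mathbb R^n$ that maps every line onto a line is affine. We need a version in which only finitely many flats are known to stay flat.

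**Theorem 3.1 (Rigidity from random flats).** *Fix $m$, $L\ge1$ and $R\ge2$. There are $C,J_0,\varepsilon_0>0$, depending only on $n,k,m,L,R,\nu$, such that for $J\ge J_0$ the following holds with probability at least $1-1/J$.*

*Let $0\le\varepsilon\le\varepsilon_0$. Let $h:\mathbb R^n\to\mathbb R^m$ be any $L$-Lipschitz map that is $L$-bi-Lipschitz on $F_1\cup\dots\cup F_J$. Suppose there are $k$-flats $F_j'\subseteq\mathbb R^m$ with*

$$\operatorname{dist}(h(z),F'_j)\le\varepsilon(1+|z|)\qquad\text{for all } j \text{ and } z\in F_j.\tag{3}$$

*Then some $2L$-bi-Lipschitz affine map $A$ satisfies $\sup_{B_R}|h-A|\le C(\delta_J+\varepsilon)$.*

We sketch the proof. A random flat passes within $t$ of a given point with probability of order $t^q$. It stays within $t$ of a given unit segment only with probability of order $t^{2q}$. Approximating lines directly by sampled flats therefore gives only the square root of the desired rate. When $2k<n$, the sampled flats do not even intersect.

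We instead join nearby points by chains of sampled flats, with gaps of order $\delta_J$ between consecutive flats. An expansion argument shows that a bounded number of flats suffices, even if all of them must be almost parallel to a given subspace. Along such a chain, one coordinate of the residual $h-A$ barely changes. The local oscillation of the residual is thus a small fraction of its total size, plus $O(\delta_J)$. Using this and the behavior of $h$ at infinity, we bound its second differences in the same way. For the best $A$, this forces the residual to be $O(\delta_J)$.

### 3.2 Identifiability of latent flat mixtures

Condition (2) concerns only the pooled code. It could hold because an encoder bends components and reassembles the pieces into new flats, as in the two-axis example of Xu et al. (2026). General position excludes this.

We say that $F_1,\dots,F_J$ are in *general position* in the following cases:

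- for $k\le n-2$, any two are disjoint or meet in dimension at most $k-2$;
- for $k=n-1$, we have $J\ge n$, any $n$ of them meet in exactly one point, and no $n+1$ meet.

Under Ass. 2.3 this holds almost surely once $J\ge n$.

**Theorem 3.2 (Identifiability of the components).** *Let $Z$ be a flat mixture whose rank-$k$ supports $F_1,\dots,F_J$ are in general position, and let Ass. 2.2 hold. Then $g(X)$ has exactly $J$ components of rank $k$. They are the measures $h_\#P_j$, with weights $\lambda_j$, and their supports are the flats $h(F_j)$.*

Combining the two theorems gives our main result.

**Theorem 3.3 (Identifiability up to AT).** *Fix $m$, $L$ and $R\ge2$. There are $C$ and $J_0$, depending only on $n,k,m,L,R,\nu$, such that under Ass. 2.3 with $J\ge J_0$ the following holds with probability at least $1-1/J$. For every flat mixture with these rank-$k$ supports, and all $f,g,\hat f$ satisfying Ass. 2.2, there is a $2L^2$-bi-Lipschitz affine map $A:\mathbb R^n\to\mathbb R^m$ with*

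$$\sup_{z\in\mathcal Z\cap B_R}|g(f(z))-A(z)|\le C\left(\frac{\log J}{J}\right)^{1/(n-k)}.$$

The constants do not depend on the observed dimension, the weights or the densities. The bound holds on all components, including any of full rank, however little mass the degenerate ones carry. Overestimating the latent dimension affects only the constants.

The rate cannot be improved, even if the latent law is known and all its components are Gaussian.

**Theorem 3.4 (Optimality).** *Let Ass. 2.3 hold. Suppose the only other component is the standard Gaussian on $\mathbb R^r\times\{0\}$, where $2\le r\le n$ and $r\ne k$. For every $L>1$ there is $c>0$ such that, with probability tending to one as $J\to\infty$, some smooth $L$-bi-Lipschitz diffeomorphism $h$ of $\mathbb R^n$ satisfies*

$$h(Z)\overset d=Z\qquad\text{and}\qquad\inf_{A\text{ affine}}\ \sup_{\mathcal Z\cap B_1}|h-A|\ge c\,\delta_J.$$

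Here $f=\mathrm{id}$, $g=h$ and $\hat f=h^{-1}$ satisfy Ass. 2.2. Moreover, the mixing functions $\mathrm{id}$ and $h$ generate the same observed law, so no other learning criterion can distinguish them.

To disentangle the coordinates, we add the sparse components of Xu et al. (2026). The variability condition below is due to Lachapelle et al. (2023). For $K\subseteq[n]$, write $\mathbb R^K=\operatorname{span}\{e_i:i\in K\}$.

**Assumption 3.5 (Sparse components).** The $J$ random components have equal weights. The other components and their weights do not depend on $J$, and their supports are subspaces $\mathbb R^K$, $K\in\mathcal K$. For all $i\ne l$, some $K\in\mathcal K$ contains $l$ but not $i$.

**Theorem 3.6 (Identifiability up to PS).** *Let Ass. 2.3 and 3.5 hold, and fix $m,L,R$. For large $J$, the following holds with probability at least $1-2/J$. Whenever Ass. 2.2 holds and*

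$$\mathbb E\|g(X)\|_0\le\mathbb E\|Z\|_0,\tag{4}$$

*there are an injection $\sigma:[n]\to[m]$ and scalars $d_i$ with $|d_i|\ge 1/C$ such that*

$$\sup_{z\in\mathcal Z\cap B_R}\Big|g(f(z))-\sum_{i=1}^n d_iz_ie_{\sigma(i)}\Big|\le C\delta_J.$$

*Here $C$ and the threshold on $J$ may also depend on the sparse components.*

### 3.3 Exact identifiability

With infinitely many components the error vanishes, and no Lipschitz bound is needed.

**Theorem 3.7 (Infinite mixtures).** *Let $Z$ be a countable flat mixture whose rank-$k$ supports are dense in the space of $k$-flats. Let $f:\mathbb R^n\to\mathbb R^d$ be an injective $C^2$ immersion, and let $g,\hat f$ be $C^2$. If (1) holds and $g(X)$ is a countable flat mixture, then $g\circ f$ is affine and injective.*

The density condition holds almost surely for infinitely many independent draws from $\nu$, as in a Dirichlet process mixture of low-rank Gaussians.

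For Gaussian components, a few hyperplanes already determine the latent law.

**Theorem 3.8 (Gaussian components).** *Let $Z$ be a pdGMM consisting of $J\ge n+1$ components of rank $n-1$, with supports in general position. Let Ass. 2.2 hold for some $L$, and let $g(X)$ be a pdGMM with at most $J$ Gaussian components. Then $g(X)\overset d=A(Z)$ for an injective affine map $A$.*

## 4 RELATED WORK

The closest results are those of Kivva et al. (2022) and Xu et al. (2024, 2026). Wu (2026) allows discontinuous and non-injective decoders, still with piecewise affine maps and Gaussian mixtures. Under their assumptions, these results are exact with few components, so our theorems do not contain them. Chakraborty and Nguyen (2026) study nonparametric mixtures on affine subspaces without nonlinear mixing. Yang et al. (2019) use latent variables confined to a simplex to identify post-nonlinear mixing.

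The idea that singularities of the latent law survive mixing appears in two earlier works. Barin-Pacela et al. (2024) recover quantized factors from axis-aligned discontinuities of the density. Manring and Huang (2026) use kinks in the densities of independent sources under real analytic mixing. Ahuja et al. (2023) approximately identify a latent variable under general mixing, up to an element-wise map, from many labeled do-interventions. Our supports are unlabeled and have unrelated directions, and those directions determine the affine structure.

Buchholz and Schölkopf (2024) and Nelson et al. (2026) prove approximate identifiability with an error that is small when the maps are close to isometries. Our error tends to zero for every fixed $L$. To our knowledge, no earlier result recovers dependent latent variables up to an affine map from one unlabeled distribution while leaving both the mixing function and the densities nonparametric in this way.

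On the geometric side, Artstein-Avidan and Slomka (2017) prove versions of the fundamental theorem that use all lines in finitely many directions. Thm. 3.1 uses finitely many individual flats. Its proof borrows the energy method for projections (Kaufman, 1968) and Whitney's (1957) bound on affine approximation by second differences. The twist in Thm. 3.4 localizes a construction of Hyvärinen and Pajunen (1999). Thm. 3.8 uses the classical recovery of a Gaussian correlation from a quadrant probability.

## 5 CONCLUSIONS AND LIMITATIONS

Degenerate components identify latent variables without Gaussianity or piecewise affine mixing. With $J$ random supports of codimension $q$, the optimal worst-case error has order $(\log J/J)^{1/q}$.

Small error thus requires many components when $q$ is large, although bounds on higher derivatives might allow faster rates. Our threshold $J_0$ comes from a compactness argument and is not explicit. Components must fill their flats, since on bounded pieces projective maps would also preserve flatness. Thm. 3.1 tolerates approximate flatness, but Thm. 3.2 assumes that (1) and (2) hold exactly. We do not address finite samples or optimization.

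# Supplementary Materials

## A Notation

| Symbol | Meaning |
|---|---|
| $B(z,t)$ | closed ball of radius $t$ about $z$ |
| $\operatorname{vol}$, $\mathcal H^r$ | Lebesgue measure, $r$-dimensional Hausdorff measure |
| $V_j$, $V_j'$ | direction spaces of $F_j$, $F_j'$ |
| $\Delta_au(z)$ | $u(z+a)-u(z)$ |

For subspaces $V,W$ of equal dimension, $\|V-W\|$ is the operator norm of the difference of their orthogonal projections. It equals the largest distance from a unit vector of $V$ to $W$.

We use Kirszbraun's theorem: a Lipschitz map from a subset of one Euclidean space to another extends to the whole space with the same constant. We also use a consequence of invariance of domain:

$(\star)$ A continuous injection of an $r$-flat into an $r$-flat with closed image is onto.

## B Proofs

### B.1 Chains of random flats

**Lemma B.1.** *There is $N=N(n,k)$ with the following property. For all $s\ge1$ and $0<\theta\le1/N$ there is $\Gamma\ge1$ such that, with $\delta=(\Gamma\log J/J)^{1/q}$ and $J$ large, the following hold with probability at least $1-1/(2J)$, for all $z\in B_s$ and all $k$-dimensional subspaces $V$.*

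- *(G1) Some $j$ has $\operatorname{dist}(z,F_j)\le\delta$ and $\|V_j-V\|\le\theta$.*
- *(G2) For each unit $v\in V$, some $j$ has $\operatorname{dist}(v,V_j)\le\delta$, $\operatorname{dist}(z,F_j)\le\theta^2$ and $\|V_j-V\|\le\theta$.*
- *(G3) Suppose $V$ is a coordinate subspace and $|z-z'|\le\theta^2$. Then there are segments $[p_1,p_1'],\dots,[p_T,p'_T]$ in $B(z,5\theta)$, with $T\le N$, each contained in some $F_j$ with $\|V_j-V\|\le N\theta$. All gaps $|z-p_1|$, $|p'_t-p_{t+1}|$ and $|p'_T-z'|$ are at most $2\delta$.*

*Proof.* Choose an integer $t_0$ with $n(q/n)^{t_0}\le q/2$, and set $N=18t_0$. In this proof, $c,C>0$ may depend on $n,k,s,\theta,\nu$, but not on $\Gamma$ or $J$. We take $J$ large enough that $\delta\le\theta^2$.

Given $z$ and $V$, use coordinates $(x,y)\in V\times V^\perp=\mathbb R^k\times\mathbb R^q$ centered at $z$. Let $F_{M,b}=\{(x,Mx+b):x\in\mathbb R^k\}$. Its direction space is within $\|M\|$ of $V$. In the parameters $(M,b)$, the density of $\nu$ is at least $c$ on $\{\|M\|\le1,\ |b|\le2\}$, uniformly in $z\in B_s$ and $V$.

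For each fixed choice of $z,V,v,z'$, we prove the assertions with some slack and with failure probability at most $CJ^{-c\Gamma}$. The slack covers all choices within distance $\delta/4$. A $\delta/4$-net of the choices has at most $J^C$ elements, so a union bound finishes the proof for large $\Gamma$.

For (G1) and (G2), consider the sets

$$\{\|M\|\le\theta/2,\ |b|\le\delta/2\},\qquad\{\|M\|\le\theta/2,\ |Mv|\le\delta/2,\ |b|\le\theta^2/2\}.$$

Each has probability at least $c\delta^q$. All $J$ flats miss it with probability at most $e^{-cJ\delta^q}=J^{-c\Gamma}$. It remains to prove (G3).

**Step 1: many flats meet a given set.** For a compact set $S$, let $W_S(M,b)=\operatorname{vol}\{x:(x,Mx+b)\in S\}$. Fix a unit vector $e\in\mathbb R^k$. Let $\psi_\beta(w)$ be the $q(k-1)$-dimensional volume of $\{M:\|M\|\le\beta,\ Me=w\}$, which for $k=1$ is an indicator function. The function $\psi_\beta$ is bounded, vanishes for $|w|>\beta$, and has a positive lower bound on $|w|\le\beta/2$. We have

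$$\int_{\|M\|\le\beta}\int W_SW_{S'}\,db\,dM=\int_S\int_{S'}|x-x'|^{-q}\,\psi_\beta\!\left(\frac{y-y'}{|x-x'|}\right)d(x',y')\,d(x,y).\tag{5}$$

To see this, fix $x\ne x'$ and rotate $\mathbb R^k$ so that $x-x'=|x-x'|e$. The substitution $(Me,b)\mapsto(Mx+b,Mx'+b)$ then has Jacobian $|x-x'|^q$.

Let $\mathcal M=\{\|M\|\le\theta\}$, and let $\mathcal G(S)$ be the set of $(M,b)\in\mathcal M\times\mathbb R^q$ whose flat meets $S$. Take $\beta=\theta$ and $S'=S$ in (5). The integrand is at most $C|p-p'|^{-q}$, where $p=(x,y)$ and $p'=(x',y')$. Among sets of given volume, the integral of $|p-p'|^{-q}$ in $p'$ is largest for a ball about $p$. Hence

$$\int W_S^2\le C\operatorname{vol}(S)^{1+k/n},\qquad \int W_S=\operatorname{vol}(\mathcal M)\operatorname{vol}(S).$$

By Cauchy–Schwarz,

$$\operatorname{vol}\mathcal G(S)\ge c\operatorname{vol}(S)^{q/n}.\tag{6}$$

**Step 2: one round of expansion.** Split the sample into $2t_0+1$ batches, each of size at least $cJ$. Let $S$ be a compact subset of the unit ball that depends only on earlier batches and has $\operatorname{vol}S\ge\operatorname{vol}B_\delta$. Put $\gamma=\operatorname{vol}\mathcal G(S)$, so that $\gamma\ge c\delta^q$.

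Fix a ball $D\subset\mathbb R^k$ of radius $\theta$. For each flat of a fresh batch that belongs to $\mathcal G(S)$, form the plate

$$T_{M,b}=\{(x,y):x\in D,\ |y-Mx-b|\le\delta\}.$$

Let $\widetilde S$ be the union of these plates. We claim that, except with probability $J^{-c\Gamma}$,

$$\operatorname{vol}\widetilde S\ge v_*:=\frac{\gamma\operatorname{vol}D}{4\operatorname{vol}\mathcal M}\ge c\operatorname{vol}(S)^{q/n}.\tag{7}$$

Each plate has volume $v_0=\omega\delta^q\operatorname{vol}D$, where $\omega$ is the volume of the unit ball of $\mathbb R^q$. If $\operatorname{vol}U\le v_*$, Fubini's theorem gives

$$\int_{\mathcal G(S)}\operatorname{vol}(T_{M,b}\cap U)\,db\,dM\le\omega\delta^q\operatorname{vol}(\mathcal M)\operatorname{vol}(U)\le\gamma v_0/4.$$

So for at least half of $\mathcal G(S)$, the plate has volume at least $v_0/2$ outside $U$.

Reveal the batch one flat at a time, and let $U$ be the union of the plates found so far. Until $\operatorname{vol}U$ reaches $v_*$, each draw adds volume at least $v_0/2$ with conditional probability at least $c\gamma$. At most $1+2v_*/v_0\le C\gamma\delta^{-q}$ such successes are needed. The corresponding binomial variable has mean at least $cJ\gamma=c\Gamma(\log J)\gamma\delta^{-q}$. For large $J$ this is more than twice the required number, so Chernoff's bound proves (7).

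**Step 3: joining two expansions.** Let $D^\pm\subset\mathbb R^k$ be the balls of radius $\theta$ about $\pm2\theta e$. Start from $S_0^+=B(z,\delta)$ and $S_0^-=B(z',\delta)$. Apply Step 2 to each of them $t_0$ times, using $D^+$ and $D^-$ respectively, to obtain sets $S_t^\pm$.

All points of these sets have $|x|\le3\theta$. Initially $|y|\le2\theta^2$, and each round increases this bound by at most $6\theta^2+\delta$. Hence $|y|\le9t_0\theta^2$ throughout, and all the sets lie in $B(z,4\theta)$. By (7), their volumes stay at least $\operatorname{vol}B_\delta$ for large $J$. So Step 2 applies in every round, and

$$\operatorname{vol}S^\pm_{t_0}\ge c\,\delta^{n(q/n)^{t_0}}\ge c\,\delta^{q/2}.$$

For $(x,y)\in S^+_{t_0}$ and $(x',y')\in S^-_{t_0}$, we have $2\theta\le|x-x'|\le6\theta$ and $|y-y'|/|x-x'|\le N\theta/2$. With $\beta=N\theta$, the right side of (5) for these two sets is therefore at least $c\delta^q$. Both functions $W$ are bounded by $\operatorname{vol}D^\pm$. Thus the flats with $\|M\|\le N\theta$ that meet both sets have probability at least $c\delta^q$. The last batch contains one, except with probability $J^{-c\Gamma}$.

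Finally, every point of $S_t^\pm$ is within $\delta$ of a point of $S_t^\pm$ lying on a sampled flat that meets $S_{t-1}^\pm$. Tracing back from the joining flat gives $2t_0+1$ segments in $B(z,4\theta)$ with gaps at most $\delta$. ∎

### B.2 Proof of Theorem 3.1

We first prove a version without a rate.

**Lemma B.2.** *For each $\kappa>0$ there is $\rho>0$, depending only on $\kappa,n,k,m,L,R$, with the following property. Suppose that for every $z\in B_{1/\rho}$ and every $V$, some $j$ has $\operatorname{dist}(z,F_j)\le\rho$ and $\|V_j-V\|\le\rho$. Then every $h$ as in Thm. 3.1 with $\varepsilon\le\rho$ is within $\kappa$ on $B_R$ of an $L$-bi-Lipschitz affine map.*

*Proof.* Otherwise, take counterexamples with $\rho\to0$, translated so that $h(0)=0$. A subsequence converges locally uniformly to a map $h_*$. The unions of the flats become dense, so $h_*$ is $L$-bi-Lipschitz on $\mathbb R^n$.

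Every $k$-flat $F$ is a limit of flats $F_j$ from the counterexamples. By (3), the corresponding $F_j'$ have a subsequential limit that contains $h_*(F)$. By $(\star)$, $h_*(F)$ is a $k$-flat.

Every line is an intersection of $k$-flats and $h_*$ is injective. The image of a line is therefore a flat homeomorphic to $\mathbb R$, hence a line. It follows that $h_*(\mathbb R^n)$ contains the line through any two of its points, so it is an $n$-flat. The fundamental theorem of affine geometry makes $h_*$ affine, a contradiction. ∎

**Choice of parameters.** Put $R_1=4nR$ and $s=3R_1$. Constants in $O(\cdot)$ depend only on $n,k,m,L,R$. In particular, *they do not depend on $\theta$*, which we take sufficiently small in terms of these five quantities.

Apply Lemma B.1 with $s$ and $\theta$, and Lemma B.2 with $\kappa=\theta/(4L)$. Set $\varepsilon_0=\min(\rho,\theta/4)$. By a finite net argument, the hypothesis of Lemma B.2 fails with probability exponentially small in $J$. So for large $J$ both lemmas apply with probability at least $1-1/J$, and $\delta\le\theta/4$.

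The rest of the proof is deterministic. Properties (G1)–(G3) persist when $\delta$ increases, so we replace $\delta$ by $\delta+\varepsilon$.

**Normalization.** Let $A$ be a best uniform affine approximation to $h$ on $B_R$. By Lemma B.2, its error is at most $\kappa$, and it is within $2\kappa$ on $B_R$ of an $L$-bi-Lipschitz affine map. Hence $A$ is $2L$-bi-Lipschitz.

View $\mathbb R^n$ as a coordinate subspace of $\mathbb R^m$. Extend $A$ to a $2L$-bi-Lipschitz affine bijection of $\mathbb R^m$, and compose $h$ with its inverse. This changes $L$ and $\varepsilon$ by bounded factors. We may now write

$$h(z)=z+u(z),\qquad\eta=\sup_{B_R}|u|,\qquad\bar\eta=\eta+\delta\le\theta,\qquad\tau=\theta\bar\eta+\delta.$$

The map $u$ is $O(1)$-Lipschitz, and optimality of $A$ gives

$$\eta=O\Big(\inf_{A'\text{ affine}}\ \sup_{B_R}|u-A'|\Big).\tag{8}$$

We will show that the right side is $O(\tau)$.

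Let $\pi_j$ and $\Pi_j$ be the orthogonal projections of $\mathbb R^m$ onto $V_j^\perp$ and $(V_j')^\perp$. For $z,z'\in F_j\cap B_{s+1}$, (3) gives

$$\Pi_j(h(z)-h(z'))=O(\delta).\tag{9}$$

Taking $z-z'$ to be a unit vector in $V_j$ shows that, for $t\le s$,

$$\|\Pi_j-\pi_j\|=O\big(\sup_{B_t}|u|+\delta\big)\qquad\text{if } F_j \text{ meets } B_{t-1}.\tag{10}$$

Since $\pi_j(z-z')=0$, (9) also gives

$$|\pi_j(u(z)-u(z'))|=O\big(\|\Pi_j-\pi_j\|\,|z-z'|+\delta\big).\tag{11}$$

**Step 1: $u=O(\bar\eta)$ on $B_s$.** Fix $z\in B_s$ and a unit vector $y\in\mathbb R^m$. The $k$-dimensional subspaces $V\subset\mathbb R^n$ for which $z+V$ meets the interior of $B_{1/2}$ form a nonempty open set. Since $k<n$, one of them does not contain $y$. By compactness in $(z,y)$, we can always choose it with $\operatorname{dist}(y,V)\ge c_0$, where $c_0>0$ depends only on $n,k,m,s$.

If $u(z)\ne0$, take $y=u(z)/|u(z)|$ and let $F_j$ be given by (G1). For small $\theta$, this flat meets $B_1\subseteq B_{R-1}$. Apply (10) with $t=R$. Then apply (11) to a point of $F_j\cap B_1$ and a point of $F_j$ within $\delta$ of $z$. We obtain

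$$(c_0-\theta)|u(z)|\le|\pi_ju(z)|=O(\bar\eta),$$

which proves the claim. By (10), we now have $\|\Pi_j-\pi_j\|=O(\bar\eta)$ for every $F_j$ that meets $B_{s-1}$.

**Step 2: the local oscillation is small.** We claim that

$$|u(z)-u(z')|=O(\tau)\qquad\text{for } z\in B_{2R_1},\ |z-z'|\le\theta^2.\tag{12}$$

Fix $i\in[m]$. Choose a $k$-dimensional coordinate subspace $V\subset\mathbb R^n$ orthogonal to $e_i$, and take the chain given by (G3). For one of its segments $[p,p']\subset F_j$, put $y=u(p)-u(p')$. Step 1 gives $|y|=O(\bar\eta)$. Since $|p-p'|\le10\theta$, (11) gives $|\pi_jy|=O(\tau)$. Therefore

$$|y_i|\le\operatorname{dist}(y,V)\le|\pi_jy|+N\theta|y|=O(\tau).$$

Across each gap, $u$ changes by $O(\delta)$. Summing over the at most $N$ segments and $N+1$ gaps proves (12) for the $i$-th coordinate.

**Step 3: parallel segments have almost parallel images.** We claim that for each $a\in B_{R_1}\setminus\{0\}$ there is a vector $t(a)\in\mathbb R^m$ with

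$$\operatorname{dist}\big(\Delta_au(z)-t(a),\ \mathbb Ra\big)=O(\tau)\qquad\text{for all } z\in B_{R_1}.\tag{13}$$

By the Arzelà–Ascoli theorem, there are $t_l\to\infty$ for which $h(t_l\,\cdot)/t_l$ converges locally uniformly to an $O(1)$-Lipschitz map $h_\infty$. For $p\in F_j$ and $v\in V_j$, we have $h_\infty(v)=\lim_l h(p+t_lv)/t_l$. The lower Lipschitz bound on $F_j$ and (3) therefore give $|v|=O(|h_\infty(v)|)$ and $\Pi_jh_\infty(v)=O(\delta|v|)$. Consequently, for every unit vector $v\in\mathbb R^n$,

$$\Pi_jh_\infty(v)=O(\delta)\qquad\text{whenever }\operatorname{dist}(v,V_j)\le\delta.\tag{14}$$

By (G2) such a $j$ always exists, so $|h_\infty(v)|$ has a positive lower bound independent of $\theta$.

Let $v=a/|a|$ and write $h_\infty(v)=\alpha v+w$ with $w\perp v$. Since $k<n$, some $k$-dimensional $V\subset\mathbb R^n$ contains $v$ and is orthogonal to $w$. Apply (G2) with this $V$ and $z=0$. By (14) and Step 1,

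$$(1-\theta)|w|\le|\pi_jw|\le|\pi_jh_\infty(v)|+O(\delta)=O(\bar\eta).$$

Hence $1/\alpha=O(1)$. Set $t(a)=|a|w/\alpha$. Then $t(a)=O(\bar\eta)$ and $a+t(a)=(|a|/\alpha)\,h_\infty(v)$.

Now fix $z\in B_{R_1}$ and put $y=\Delta_au(z)-t(a)$, so that $y=O(\bar\eta)$. Let $y^\perp$ be the part of $y$ orthogonal to $v$. Choose a new $V$ that contains $v$ and is orthogonal to $y^\perp$. By (G2), there are $j$, $p\in F_j$ and $a'\in V_j$ with

$$|p-z|\le\theta^2,\qquad|a-a'|\le|a|\delta,\qquad\|V_j-V\|\le\theta.$$

By (12), $h(p+a')-h(p)=a+\Delta_au(z)+O(\tau)$. So (9) gives $\Pi_j(a+\Delta_au(z))=O(\tau)$, while (14) gives $\Pi_j(a+t(a))=O(\delta)$. Subtracting yields $\Pi_jy=O(\tau)$. Since $\bar\eta\le\theta$,

$$|y^\perp|=\operatorname{dist}(y,V)\le|\Pi_jy|+(\theta+O(\bar\eta))|y|=O(\tau).$$

This proves (13).

**Step 4: second differences are small.** The vector $\Delta_a\Delta_bu(z)$ equals both $\Delta_au(z+b)-\Delta_au(z)$ and $\Delta_bu(z+a)-\Delta_bu(z)$. If $a,b,z,z+a,z+b\in B_{R_1}$, then (13) places it within $O(\tau)$ of both $\mathbb Ra$ and $\mathbb Rb$. When these lines form an angle of at least $45^\circ$, the vector is therefore $O(\tau)$.

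Now let $z,a,b\in B_{nR}$ be arbitrary with $a,b\ne0$. Choose $e\perp a$ in $\mathbb R^n$ with $|e|=|b|$, and put $b_\pm=b/2\pm e$. Both lines $\mathbb Rb_\pm$ form an angle of at least $45^\circ$ with $\mathbb Ra$. Hence

$$\Delta_a\Delta_bu(z)=\Delta_a\Delta_{b_+}u(z)+\Delta_a\Delta_{b_-}u(z+b_+)=O(\tau).\tag{15}$$

**Step 5: conclusion.** For $z\in B_R$, adding one coordinate at a time and using (15) gives

$$u(z)=u(0)+\sum_{i=1}^n\big(u(z_ie_i)-u(0)\big)+O(\tau).$$

Fix $i$, and let $\varphi(t)$ be $u(te_i)$ minus its affine interpolant at $t=\pm R$. Suppose $|\varphi|$ attains its maximum over $[-R,R]$ at $t\ge0$; the other case is symmetric. By (15),

$$2|\varphi(t)|\le|\varphi(R)|+|\varphi(2t-R)|+O(\tau)\le|\varphi(t)|+O(\tau).$$

So $\varphi=O(\tau)$, and $u$ is within $O(\tau)$ of an affine map on $B_R$.

By (8), $\eta\le C_0(\theta\eta+\theta\delta+\delta)$, with $C_0$ independent of $\theta$. Taking $\theta\le1/(2C_0)$ gives $\eta=O(\delta)$. Since $\delta=\Gamma^{1/q}\delta_J+\varepsilon$, the theorem follows. ∎

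### B.3 Proofs of Theorems 3.2 and 3.3

Write $P^{(r)}$ for the weighted sum of the rank-$r$ components of $P$.

**Lemma B.3.** *Let $P,P'$ be finite or countable flat mixtures. Let $h$ be injective and locally bi-Lipschitz on the support of $P$, with $h_\#P=P'$. Then $h_\#P^{(r)}=P'^{(r)}$ for every $r$.*

*Proof.* The measures $h_\#P^{(r)}$ and $P'^{(r)}$ vanish on $\mathcal H^r$-null sets. Both are carried by a Borel set $E_r$ of $\sigma$-finite $\mathcal H^r$-measure, and such a set is $\mathcal H^{r'}$-null for $r'>r$. Restricting $h_\#P=P'$ to $E_r\setminus\bigcup_{i<r}E_i$ therefore leaves exactly these two measures. ∎

**Lemma B.4.** *Let $F_1,\dots,F_J$ be $k$-flats in general position. Let $h$ be a homeomorphism from $Y=\bigcup_jF_j$ onto a finite union $Y'$ of $k$-flats in $\mathbb R^m$. Then each $h(F_j)$ is one of those flats.*

*Proof.* For a space $S$, let $\operatorname{Sing}S$ be the set of points with no neighborhood homeomorphic to a Euclidean space. Homeomorphisms preserve this set.

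If $S$ is a finite union of flats, then $\operatorname{Sing}S$ is the union of the pairwise intersections of its maximal flats. Indeed, a point in only one maximal flat has a Euclidean neighborhood. Conversely, suppose $p$ has a neighborhood homeomorphic to $\mathbb R^r$, and let $E\ni p$ be a maximal flat. Points of $E$ that lie in no other maximal flat accumulate at $p$, so $\dim E=r$. By invariance of domain, $E$ contains a neighborhood of $p$ in $S$. Hence no other maximal flat passes through $p$.

It follows that every connected subset of $S\setminus\operatorname{Sing}S$ lies in a single maximal flat.

*Case $k\le n-2$.* The set $F_j\setminus\operatorname{Sing}Y$ is obtained from $F_j$ by removing finitely many flats of codimension at least two. It is thus connected and dense in $F_j$. So $h(F_j)$ lies in one flat of $Y'$, and equals it by $(\star)$.

*Case $k=n-1$.* Let $Y_r$ be the union of the $r$-dimensional intersections of the hyperplanes, so that $Y_{n-1}=Y$ and $Y_{r-1}=\operatorname{Sing}Y_r$. By downward induction, $Y_r'=h(Y_r)$ is a finite union of $r$-flats and $Y'_{r-1}=\operatorname{Sing}Y_r'$. Call the components of $Y_r\setminus Y_{r-1}$ the *$r$-faces*. Each is a convex polyhedron with a vertex in its closure, and $h$ maps it into one $r$-flat.

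We first show that lines of $Y_1$ map onto lines. Near a vertex $p$, the arrangement is affinely equivalent to the coordinate hyperplanes. There are $2n$ edges at $p$, and any two that are not opposite bound exactly one $2$-face. Since $Y_1'$ is a union of full lines, the $2n$ image edges at $h(p)$ come in opposite pairs.

Suppose that edges $e,\tilde e$ at $p$ are not opposite, but their images are opposite along a line $\ell\subseteq Y_1'$. Let $Q$ be the $2$-face they bound. Then $h(Q)$ is a component of $E\setminus Y_1'$ for a plane $E\subseteq Y'_2$ containing $\ell$. Near $h(p)$, the set $E\setminus Y'_1$ consists of open sectors, and $h(Q)$ contains one of them. The sides of this sector lie in the closure of $h(Q)$, so they run along $h(e)$ and $h(\tilde e)$.

The sector is therefore a half-disc, and $\ell$ is the only line of $Y_1'$ in $E$ through $h(p)$. The other half-disc then lies in the image of a $2$-face that is also bounded by $e$ and $\tilde e$. This face is not $Q$, because $h(Q)$ is a connected subset of $E\setminus\ell$. This contradicts the uniqueness of $Q$. Hence opposite edges map to opposite edges, and lines map onto lines.

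Now let $r\ge2$, and suppose that all $(r-1)$-dimensional intersections map onto flats. Let $G$ be an $r$-dimensional intersection and $p\in G$ a vertex. Choose distinct $(r-1)$-dimensional intersections $G_1,G_2\subset G$ through $p$. Every $r$-face of $G$ at $p$ has relatively open parts of both in its closure. Its image therefore lies in the affine span of $h(G_1)\cup h(G_2)$, which is an $r$-flat. Adjacent $r$-faces of $G$ share a vertex, so all of them map into the same $r$-flat. By continuity and $(\star)$, $h(G)$ is that flat. Induction up to $r=n-1$ finishes the proof. ∎

**Proof of Theorem 3.2.** By (1) and continuity, $\hat f\circ h=f$ on $\mathcal Z$. Hence $h$ is $L^2$-bi-Lipschitz on $\mathcal Z$, and in particular it maps closed sets to closed sets. By Lemma B.3, it maps $\bigcup_jF_j$ homeomorphically onto the union of the rank-$k$ supports of $g(X)$. Lemma B.4 matches the individual flats. Restricting $h_\#P^{(k)}=P'^{(k)}$ to $h(F_j)$ matches the weights and component laws. ∎

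**Proof of Theorem 3.3.** Extend $h$ to an $L^2$-Lipschitz map on $\mathbb R^n$. By Thm. 3.2, it satisfies (3) with $\varepsilon=0$. Apply Thm. 3.1 with $L^2$ in place of $L$. ∎

### B.4 Proof of Theorem 3.4

**An empty ball.** Put $\delta=(a\log J/J)^{1/q}$, where $a>0$ is a small constant. Choose at least $\delta^{-1/2}/2$ points $x_i$ on the segment $[-e_1/2,e_1/2]$, at mutual distance at least $\delta^{1/2}$. Let $p_i$ be the probability that a random flat meets $B(x_i,\delta)$. For $i\ne l$, let $p_{il}$ be the probability that it meets both $B(x_i,\delta)$ and $B(x_l,\delta)$.

The invariant measure on flats is given by a uniform direction space $V$ and Lebesgue measure for the offset in $V^\perp$. The density of $\nu$ is bounded on flats meeting $B_1$, so $p_i\le C\delta^q$. Meeting both balls also requires $\operatorname{dist}(x_i-x_l,V)\le2\delta$, which has probability at most $C\delta^{q/2}$ for uniform $V$. Thus $p_{il}\le C\delta^{3q/2}$, and $Jp_{il}\to0$ uniformly.

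Let $T$ count the balls missed by all $J$ flats. For small $a$,

$$\mathbb ET=\sum_i(1-p_i)^J\ge\tfrac12\,\delta^{-1/2}J^{-2Ca}\to\infty.$$

Two given balls are both missed with probability

$$(1-p_i-p_l+p_{il})^J\le(1-p_i)^J(1-p_l)^J(1+2p_{il})^J.$$

Hence $\operatorname{Var}T=o((\mathbb ET)^2)$. With probability tending to one, some ball $B(x_i,\delta)$ therefore misses every $F_j$.

**A twist inside the ball.** Let $\Phi$ be the standard normal distribution function. Put $\Psi(z)=(\Phi(z_1),\Phi(z_2),z_3,\dots,z_n)$ and $w_0=\Psi(x_i)$. For a small absolute constant $b$, we have $B(w_0,b\delta)\subset\Psi(B(x_i,\delta))$.

Take a smooth function $\chi$ equal to $1$ on $[0,1/4]$ and to $0$ on $[1/2,\infty)$. Let $\Theta$ rotate the first two coordinates of $w-w_0$ by the angle $\alpha\chi(|w-w_0|/(b\delta))$. This diffeomorphism preserves area in each plane on which $w_3,\dots,w_n$ are fixed.

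The map $h=\Psi^{-1}\circ\Theta\circ\Psi$ thus preserves the standard Gaussian on $\mathbb R^r\times\{0\}$. It is the identity outside $B(x_i,\delta)$, so it also preserves every other component. We have $\|Dh-I\|\le C\alpha$ uniformly in $\delta$, so $h$ is $L$-bi-Lipschitz for a small fixed $\alpha>0$. It moves some point of the unit disc in $\mathbb R^2\times\{0\}$ by at least $c\delta$.

Suppose $A$ is affine and $|h-A|\le\eta$ on this disc. Then $|A-\mathrm{id}|\le\eta$ on the boundary circle, and hence on the disc by convexity. So $2\eta\ge c\delta$. ∎

### B.5 Proof of Theorem 3.6

Let $\lambda_K$ and $P_K$ be the weights and laws of the sparse components, and put $\zeta=\frac12\min_K\lambda_KP_K(B_1)$.

Enlarge $R$ so that a flat drawn from $\nu$ misses $B_{R-1}$ with probability below $\zeta/(4n)$. Choose $\beta>0$ so that, for every unit $\xi\in\mathbb R^n$, its direction space $V$ satisfies $|\operatorname{proj}_V\xi|\le2\beta$ with probability below $\zeta/(4n2^m)$. This is possible because the law of $V$ is absolutely continuous. By Hoeffding's inequality and a finite $\beta$-net of the sphere, for large $J$ the following hold with probability at least $1-1/J$:

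- at most a fraction $\zeta/(2n)$ of the $F_j$ miss $B_{R-1}$;
- for each unit $\xi$, at most a fraction $\zeta/(2n2^m)$ satisfy $|\operatorname{proj}_{V_j}\xi|\le\beta$.

Assume also the conclusion of Thm. 3.3, and let $A_0$ be the linear part of $A$.

**Few random components can become sparse.** Let $I\subset[m]$ have $n-1$ elements. Choose a unit vector $w$ in the range of $A_0$ that is orthogonal to $\mathbb R^I$, and put $\xi=A_0^\top w/|A_0^\top w|$. If $F_j$ meets $B_{R-1}$ and $h(F_j)\subseteq\mathbb R^I$, then $\langle w,A(z)\rangle=O(\delta_J)$ on $F_j\cap B_R$. So $|\operatorname{proj}_{V_j}\xi|=O(\delta_J)$, which is at most $\beta$ for large $J$.

Summing over $I$, at most a fraction $\zeta/n$ of the flats $h(F_j)$ lie in a coordinate subspace of dimension $n-1$. On every other random component, $\|h\|_0\ge n$ almost everywhere. The random components therefore contribute at least $-\zeta$ to $\mathbb E\|h(Z)\|_0-\mathbb E\|Z\|_0$.

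**Sparse components stay sparse.** Since $h$ is bi-Lipschitz, $\|h\|_0\ge|K|$ holds $P_K$-almost everywhere. So (4) implies

$$P_K(\|h\|_0>|K|)\le\zeta/\lambda_K\le P_K(B_1)/2.$$

Hence some $K'\subseteq[m]$ with $|K'|=|K|$ satisfies

$$P_K\{z\in B_1:h(z)\in\mathbb R^{K'}\}\ge2^{-m-1}P_K(B_1).$$

The law $P_K$ is fixed and absolutely continuous, so the volume of this set in $\mathbb R^K$ has a fixed positive lower bound. An affine function that is $O(\delta_J)$ on such a set has gradient $O(\delta_J)$, since otherwise the set would lie in too thin a slab. Applying this to the coordinates of $A$ outside $K'$ gives

$$\operatorname{dist}(A(0),\mathbb R^{K'})=O(\delta_J),\qquad\|A_0\mathbb R^K-\mathbb R^{K'}\|=O(\delta_J).$$

**Axes map close to axes.** Fix $l\in[n]$ and put $I_l=\bigcap_{K\ni l}K'$. The coordinates of $A_0e_l$ outside $I_l$ are $O(\delta_J)$, so $I_l$ is nonempty.

Let $i\in I_l$. For each $K\ni l$, we can write $e_i=A_0v_K+O(\delta_J)$ with $v_K\in\mathbb R^K$. Since $A_0$ is bi-Lipschitz, the vectors $v_K$ differ from one another by $O(\delta_J)$. Ass. 3.5 gives $\bigcap_{K\ni l}K=\{l\}$, so $e_i$ is within $O(\delta_J)$ of the line through $A_0e_l$.

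Thus $I_l$ has a single element $\sigma(l)$, and $A_0e_l=d_le_{\sigma(l)}+O(\delta_J)$. The bi-Lipschitz bound makes $\sigma$ injective and keeps $|d_l|$ away from zero. Finally, $I_1\cap I_2=\emptyset$ gives $A(0)=O(\delta_J)$. ∎

### B.6 Proof of Theorem 3.7

Here $\mathcal Z=\mathbb R^n$, so $\hat f\circ h=f$ everywhere. Hence $h$ is an injective $C^2$ immersion, and in particular it is locally bi-Lipschitz. By Lemma B.3, almost every point of a rank-$k$ support $F_j$ is mapped into one of countably many $k$-flats $F_l'$.

The first two derivatives of a $C^2$ function vanish almost everywhere on its zero set. Apply this to the displacement of $h|_{F_j}$ normal to each $F'_l$. For almost every $z\in F_j$, there is then an $l$ with $Dh(z)V_j=V_l'$ and $D^2h(z)[v,v]\in V'_l$ for all $v\in V_j$. By continuity and density of the supports,

$$D^2h(z)[v,v]\in Dh(z)V$$

for every $z$, every $k$-dimensional $V$ and every $v\in V$. Intersecting over all $V$ that contain $v$ gives $D^2h(z)[v,v]\in\mathbb R\,Dh(z)v$. So $h$ maps every line into a line.

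Lines through the origin show that the image of $h$ lies in $h(0)+Dh(0)\mathbb R^n$. After an affine change of coordinates, we may assume $h:\mathbb R^n\to\mathbb R^n$, $h(0)=0$ and $Dh(0)=I$. Then $h(z)=z/\varphi(z)$ for a continuous, nowhere vanishing function $\varphi$ with $\varphi(0)=1$.

The image of a line that avoids the origin contains two linearly independent vectors, so it lies on a line that avoids the origin. Some linear functional $\ell$ equals $1$ on that line, which means $\varphi=\ell$ on the original line. By continuity, $\varphi$ is affine on every line, and hence affine. It never vanishes, so $\varphi\equiv1$. ∎

### B.7 Proof of Theorem 3.8

By Thm. 3.2, the $J$ distinct flats $F_j'=h(F_j)$ are supports of components of $g(X)$. There are at most $J$ Gaussian components, so each $h_\#P_j$ is a single Gaussian, with weight $\lambda_j$.

Fix $j$, and choose affine coordinates on $F_j$ and $F_j'$ in which both Gaussians are standard. For $i\ne j$, the homeomorphism $h:F_j\to F_j'$ maps the hyperplane $F_i\cap F_j$ onto $F'_i\cap F_j'$. It therefore maps a half-space $\{\langle a_i,\cdot\rangle>t_i\}$ bounded by the first onto a half-space $\{\langle a'_i,\cdot\rangle>t'_i\}$ bounded by the second. We take $a_i$ and $a_i'$ to be unit vectors.

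Since $h$ preserves mass, $t_i=t_i'$. The mass of the intersection of two such half-spaces is strictly increasing in $\langle a_i,a_l\rangle$, because its derivative is the bivariate normal density at $(t_i,t_l)$ (Plackett, 1954). Hence $\langle a_i,a_l\rangle=\langle a'_i,a'_l\rangle$ for all $i,l$, and some orthogonal map sends every $a_i$ to $a_i'$.

In the original coordinates, this is an affine bijection $A_j:F_j\to F'_j$. It satisfies $(A_j)_\#P_j=h_\#P_j$ and maps each $F_i\cap F_j$ onto $F_i'\cap F_j'$. In particular, $A_j=h$ at every vertex of the arrangement that lies in $F_j$.

The hyperplanes $F_1,\dots,F_{n+1}$ bound a simplex. Let $A$ be the affine map that agrees with $h$ at its vertices. For $i\le n+1$, the flat $F_i$ is spanned by $n$ of these vertices, so $A=A_i$ on $F_i$. Thus $A=h$ at every vertex of the arrangement in $F_1\cup\dots\cup F_{n+1}$.

For $j>n+1$, the hyperplanes $F_1,\dots,F_n$ cut out $n$ such vertices in $F_j$, and these span $F_j$. So $A=A_j$ on $F_j$ as well. It follows that $A(Z)\overset d=h(Z)$. The image of $A$ contains two distinct $(n-1)$-flats, so $A$ is injective. ∎
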